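\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{On Identical Binary Quantizers for Distributed Bayesian Estimation in Gaussian Noise: A Cube-Root Limit When the Fusion Center Also Observes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian estimation of a location parameter in independent Gaussian noise of variance $\sigma^2$. Each of $N$ sensors applies the same, possibly stochastic, binary quantizer, and the fusion center has one unquantized observation of its own. For a uniform or Gaussian prior with variance $\sigma_\theta^2\ge\sigma^2$ and all large $N$, we show that the least mean-square error over all quantizers and estimators is, within absolute constant factors,
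\[
\min\left\{\frac{\sigma_\theta^2}{N},\ \frac{\sigma^2(\ln\ln N)^5}{N^{1/3}(\ln N)^4}\right\}.
\]
The second order is achievable for every prior. The lower bound rests on Markov's inequality for polynomials, and the matching quantizer is a triangular wave whose corners are reshaped by Chebyshev polynomials. For a uniform prior of width $A\ge\sigma$, the known performance limit $A^2/(\pi^2N)$ remains asymptotically valid, with its constant, until $A$ reaches the order $\sigma N^{1/3}(\ln\ln N)^{5/2}/(\ln N)^2$. For widths of larger order it is beaten by an unbounded factor. Identical two-bit quantizers attain $O(\sigma^2/N)$ for every prior, so for wide priors the restriction to identical binary quantizers costs a factor $N^{2/3+o(1)}$.
\end{abstract}

\section{Introduction}
In distributed estimation, sensors quantize noisy observations of a parameter and a fusion center (FC) estimates the parameter from their messages \cite{RG}. The simplest network gives every sensor the same binary quantizer. For a parameter in an interval of length $A$, Chen and Varshney \cite{CV} showed that the minimax Cram\'er--Rao bound of $N$ such sensors is at least $A^2/(\pi^2N)$, the value attained by a sine quantizer on noiseless observations. Kar, Chen and Varshney \cite{KCV} optimized the quantizer for noisy observations. They required the probability of sending a one to be monotone in the parameter, so that the FC can invert it. When the sensors may use different quantizers, the dependence on $A$ largely disappears. Cai and Wei \cite{CW} found the minimax rates for Gaussian noise, Kipnis and Duchi \cite{KD} studied asymptotic efficiency, and Lau and Scarlett \cite{LS} treated nonparametric noise using independently drawn quantizers that are known to the FC.

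Vempaty, He, Chen and Varshney \cite{VHCV} considered the Bayesian problem in a model where the FC also makes an observation $Y_0$. With the posterior Cram\'er--Rao lower bound (PCRLB) as the criterion, they showed that identical quantizers are optimal and that, under a rate constraint, binary ones are optimal in Gaussian noise at low signal-to-noise ratio (SNR). They also obtained $A^2/(\pi^2N)$ as the performance limit under a least favorable prior. In their analysis $Y_0$ plays no part in the design, because it only adds a constant to the Fisher information. For Gaussian noise this constant is $1/\sigma^2$, which is negligible next to $\pi^2N/A^2$ until $A$ is of order $\sigma\sqrt N$.

However, $Y_0$ has a second use. It can choose between distant parameter values that produce the same bit statistics, so monotonicity is no longer necessary. This is the principle of Wyner--Ziv coding \cite{WZ}. It underlies the modulo quantizers of \cite{MJST} and the numerically optimized analog mappings of \cite{AVRR}. Those encoders may be discontinuous. In the present problem the sensor noise makes the response to the parameter smooth. A response that is not monotone must then turn around, and near a turning point it confuses values that are too close for $Y_0$ to separate. To our knowledge, neither the gain from $Y_0$ nor the cost of these turning points has been determined.

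In this paper we determine both, for the mean-square error (MSE) itself. The noise is Gaussian and $N$ is sufficiently large throughout. Let
\begin{equation}\label{eq:P}
P=\frac{N^{1/3}(\ln\ln N)^{5/2}}{(\ln N)^2}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item For any prior whose density is at least a constant times $1/A$ on an interval of length $A\ge\sigma$, we prove that identical binary quantizers have MSE at least of order $\min\{A,\sigma P\}^2/N$. No regularity is assumed of the quantizer or the estimator.
\item We construct a binary quantizer which, suitably shifted, has MSE $O(\sigma^2P^2/N)$ under any given prior. Together with monotone designs, it matches the lower bound for uniform and Gaussian priors, including all logarithmic factors.
\item For uniform priors, we prove the limit $(1-o(1))A^2/(\pi^2N)$ for widths between $\sigma$ and a small constant times $\sigma P$. Thus $\sigma P$ is the exact order of the width at which this limit stops being valid.
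\item We show that one four-level quantizer, or three binary ones, achieve $O(\sigma^2/N)$. For uniform and Gaussian priors with $\sigma_\theta\ge\sigma$, the price of identical binary quantizers is therefore of order $\min\{\sigma_\theta^2/\sigma^2,P^2\}$.
\end{itemize}

Sec.~\ref{sec:prob} sets up the model. The lower bound is derived in Sec.~\ref{sec:lower}, and the matching quantizer is designed in Sec.~\ref{sec:design}. Sec.~\ref{sec:limit} combines them into the performance limit. Sec.~\ref{sec:multi} turns to multi-level and non-identical quantizers, and Sec.~\ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:prob}
We use the location model of \cite{VHCV} with Gaussian noise. A real parameter $\theta$ has a known prior $p$, and
\[
Y_i=\theta+W_i,\qquad i=0,1,\dots,N,
\]
where the $W_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\theta$. A binary quantizer is a measurable function $\gamma:\R\to[0,1]$. Sensor $i\ge1$ sends a bit $U_i$, equal to one with probability $\gamma(Y_i)$, using its own randomness. The FC forms an estimate $\hat\theta$ from $Y_0$ and $\bU=(U_1,\dots,U_N)$. The quantity of interest is
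\[
J_N^*(p)=\inf_{\gamma}\ \inf_{\hat\theta}\ E[(\hat\theta-\theta)^2].
\]
Both $\gamma$ and $\hat\theta$ may depend on $N$, $\sigma$ and $p$.

By scaling, we take $\sigma=1$ wherever $\sigma$ is not displayed. Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. The \emph{response} of the quantizer is
\[
g(x)=\Pr(U_i=1\mid\theta=x)=(\gamma*\phi)(x)=\sin^2\psi(x),\qquad \psi(x)\in[0,\pi/2].
\]
We write $\bar U=N^{-1}\sum_iU_i$. For a given quantizer and estimator, let
\[
r(x)=E[(\hat\theta-x)^2\mid\theta=x],\qquad \rho(I)=\int_I r(x)\,dx .
\]
Intervals are closed, and $\osc_If=\max_If-\min_If$. We use the scales
\begin{equation}\label{eq:scales}
L=\ln N,\qquad n=\frac{L}{\ln L},\qquad T=\sqrt{\ln L},\qquad \delta=\frac{T}{n^2}.
\end{equation}
Then $P=N^{1/3}\delta$, that is, $P^3/N=\delta^3$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All statements are for $N\ge N_0$, where $N_0$ is an absolute constant. We make no attempt to keep these constants small.

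\section{Lower bound for identical binary quantizers}\label{sec:lower}
In this section the quantizer and the estimator are arbitrary. We call $[a,b]$ a \emph{return} of length $b-a$ if $g(a)=g(b)$. We show that a response without returns varies too slowly to give an accurate estimate, and that a return of moderate length has a definite cost. The starting point is the classical comparison of two parameter values, as in \cite{ZZ}.

\subsection{Preliminaries}
\begin{lemma}\label{lem:two}
If $|\psi(x)-\psi(x')|\le N^{-1/2}$, then
\[
r(x)+r(x')\ge\tfrac18(x-x')^2\,Q(|x-x'|/2).
\]
\end{lemma}
\begin{IEEEproof}
Call $\int\min\{f,f'\}$ the overlap of two densities $f,f'$. Since $(\hat\theta-x)^2+(\hat\theta-x')^2\ge(x-x')^2/2$, the left side is at least $(x-x')^2/2$ times the overlap of the two laws of $(Y_0,\bU)$. This overlap is at least the product of the overlaps for $Y_0$ and for $\bU$. The first equals $2Q(|x-x'|/2)$. By the Cauchy--Schwarz inequality, the second is at least half the squared Bhattacharyya coefficient, namely
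\[
\tfrac12\cos^{2N}\big(\psi(x)-\psi(x')\big)\ge\tfrac12(1-1/N)^N\ge\tfrac18 .
\]
\end{IEEEproof}

\begin{lemma}\label{lem:crowd}
Every interval $I$ of length one satisfies $\rho(I)\ge c\,(1+\sqrt N\osc_I\psi)^{-2}$.
\end{lemma}
\begin{IEEEproof}
Partition $I$ into $k\le1+\sqrt N\osc_I\psi$ measurable sets $E_j$, on each of which $\psi$ varies by at most $N^{-1/2}$. Integrating Lemma~\ref{lem:two} over $E_j\times E_j$ gives
\[
2|E_j|\,\rho(E_j)\ge c\iint_{E_j\times E_j}(x-x')^2\,dx\,dx'\ge c|E_j|^4,
\]
because the uniform law on $E_j$ has variance at least $|E_j|^2/12$. Hence $\rho(I)\ge c\sum_j|E_j|^3\ge c/k^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:mono}
Suppose that an interval $I$ contains no return with length in $[t,2t]$. Then $\psi(y)-\psi(x)$ has the same sign for all $x,y\in I$ with $y-x\ge t$. Moreover, consecutive subintervals $I_1,\dots,I_k$ of length $t$ satisfy
\[
\sum_j\osc_{I_j}\psi\le5\osc_I\psi .
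\]
\end{lemma}
\begin{IEEEproof}
The continuous function $\psi(y)-\psi(x)$ does not vanish on the convex set $\{(x,y)\in I^2:t\le y-x\le2t\}$, so it has one sign there. Any longer gap can be divided into equal steps with length in $[t,2t]$. This proves the first claim.

Write $I_j=[x_{j-1},x_j]$. For $1<j<k$, the values of $\psi$ on $I_j$ lie between $\psi(x_{j-2})$ and $\psi(x_{j+1})$. The sequence $\psi(x_j)$ is monotone, so these oscillations add up to at most $3\osc_I\psi$. The two end intervals add at most $2\osc_I\psi$.
\end{IEEEproof}

\subsection{The cost of a return}
Markov's inequality \cite{BE} states that a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ has derivative bounded by $k^2$ there. Equivalently, a real polynomial $f$ of degree at most $k$ satisfies $|f'|\le k^2\osc_If/t$ on an interval $I$ of length $t$. The next lemma shows that a response obeys the same inequality, with a degree of order $n$, unless it is almost constant.

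\begin{lemma}\label{lem:markov}
Let $k=\lceil6n\rceil$. If $I$ has length $t\in[1,2T]$ and $M=\osc_Ig\ge N^{-2}$, then $|g'|\le4k^2M/t$ on $I$.
\end{lemma}
\begin{IEEEproof}
With $\mathit{He}_k$ the $k$th Hermite polynomial, $|g^{(k)}(x)|=|E[\gamma(x+Z)\mathit{He}_k(Z)]|\le\sqrt{k!}$. Let $f$ be the Taylor polynomial of $g$ of degree $k-1$ at the midpoint of $I$. On $I$, both $|g-f|$ and $|g'-f'|$ are at most
\[
\frac{kT^k}{\sqrt{k!}}=N^{-3+o(1)}\le M,
\]
since $\frac12\ln k!=(3+o(1))L$ and $k\ln T=o(L)$. Thus $\osc_If\le3M$, and Markov's inequality gives $|g'|\le3k^2M/t+M\le4k^2M/t$.
\end{IEEEproof}

\begin{proposition}\label{prop:return}
Every return $I$ of length $t\in[1,2T]$ satisfies $\rho(I)\ge c\,t^3/n^6$.
\end{proposition}
\begin{IEEEproof}
Let $I=[a,b]$ and $M=\osc_Ig$. Suppose first that $M<N^{-2}$. Since $|g(x)-g(x')|\ge\sin^2(\psi(x)-\psi(x'))$, we have $\osc_I\psi\le\pi/(2N)$. Lemma~\ref{lem:crowd} then gives $\rho(I)\ge c$, which suffices.

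Now let $M\ge N^{-2}$, and let $\Lambda=4k^2M/t$ be the slope bound of Lemma~\ref{lem:markov}. After exchanging the two bit values if necessary, there is a point $z\in I$ with $g(z)\ge g(a)+M/2$. For each level $v\in(g(a),g(a)+M/4)$, let $x_-(v)$ be the first point of $[a,z]$ and $x_+(v)$ the last point of $[z,b]$ at which $g=v$. Both are monotone functions of $v$, and both are at distance at least $M/(4\Lambda)$ from $z$. So their separation $s$ lies in $[t/(8k^2),2T]$.

If $s\le1$, then $s^2Q(s/2)\ge ct^2/n^4$. If $s>1$, then $s^2Q(s/2)\ge Q(T)\ge1/L\ge t^2/n^4$. In both cases, Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:levels}
r(x_-(v))+r(x_+(v))\ge c\,t^2/n^4 .
\end{equation}
For a Borel set $E\subset I$, the set $\{v:x_\pm(v)\in E\}$ is contained in $g(E)$, whose measure is at most $\Lambda|E|$. Integrating \eqref{eq:levels} over $v$ therefore yields
\[
\Lambda\rho([a,z])+\Lambda\rho([z,b])\ge\frac M4\cdot\frac{ct^2}{n^4}.
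\]
The result follows because $M/\Lambda=t/(4k^2)$.
\end{IEEEproof}

\subsection{The lower bound}
\begin{proposition}\label{prop:block}
Every interval $B$ of length $\ell\in[1,P]$ satisfies $\rho(B)\ge c\,\ell^3/N$.
\end{proposition}
\begin{IEEEproof}
If $B$ contains a return with length in $[T,2T]$, Proposition~\ref{prop:return} gives $\rho(B)\ge c\delta^3=cP^3/N$, and we are done. Assume that it contains none.

Put $t=\min\{T,\ell\}$, and place $\lfloor\ell/t\rfloor\ge\ell/(2t)$ consecutive cells of length $t$ in $B$. The oscillations of $\psi$ on these cells add up to at most $5\pi/2$. For $t=T$ this is Lemma~\ref{lem:mono}, and otherwise there is only one cell. Call a cell \emph{bad} if it contains a return with length in $[1,2]$, and \emph{good} otherwise.

If at least half of the cells are bad, Proposition~\ref{prop:return} gives $\rho(B)\ge c\ell/(Tn^6)$. This is at least $c\ell^3/N$, since $\ell^2\le P^2\le N/(Tn^6)$.

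Otherwise, place $\lfloor t\rfloor\ge t/2$ consecutive unit intervals in each good cell. Their total number $k$ lies in $[\ell/8,\ell]$. By Lemma~\ref{lem:mono}, applied in each good cell with unit length, their oscillations add up to at most $25\pi/2<40$. Lemma~\ref{lem:crowd} and Jensen's inequality give
\[
\rho(B)\ge\frac{ck}{(1+40\sqrt N/k)^2}\ge\frac{c\,\ell^3}{N},
\]
where the last step uses $k\le P\le\sqrt N$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
If the prior has density at least $\kappa/A$ on an interval of length $A\ge\sigma$, then
\[
J_N^*(p)\ge c\kappa\,\frac{\min\{A,\sigma P\}^2}{N}.
\]
\end{theorem}
\begin{IEEEproof}
The interval contains at least $A/(2\ell)$ non-overlapping blocks of length $\ell=\min\{A,P\}$. By Proposition~\ref{prop:block}, each contributes at least $(\kappa/A)\,c\ell^3/N$ to the MSE.
\end{IEEEproof}

The exponent has a simple interpretation. A response that turns around once in every length $\ell$ has an error of order $\ell^2/N$ on its monotone pieces and pays $\delta^3/\ell$ per unit length for its turns. The two terms are equal at $\ell=P$. We now show that a turn can indeed be made at cost $O(\delta^3)$.

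\section{Quantizer design for an arbitrary prior}\label{sec:design}
At a symmetric turning point, the values $x$ and $-x$ give the same bit statistics, and Lemma~\ref{lem:two} shows that the cost is at least a constant. We therefore make the turn very asymmetric. The levels taken on a long interval to its left will all be crossed within distance $O(\delta)$ on its right. The FC can then always decide for the left side when it is in doubt. The design parameters are
\[
S=30T,\qquad m=\lfloor n/1000\rfloor,\qquad \eta=S/m^2\asymp\delta,\qquad \varepsilon=N^{-1/100}.
\]

\subsection{Preliminaries}
Let $V$ be the Chebyshev polynomial of the second kind of degree $m-1$, normalized so that $V(\cos t)=\sin(mt)/(m\sin t)$. Define $q(x)=V(1+x/S)^{10}$, which is nonnegative on $\R$.

\begin{lemma}\label{lem:q}
The polynomial $q$ has the following properties:
\begin{enumerate}
\item $q(-y)\le\min\{1,(\eta/y)^5\}$ for $0<y\le S$;
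\item $q(x)\ge2^{-10}$ for $x\ge-\eta/2$, and $q(x)\le C$ for $0\le x\le\eta$;
\item $|q(z)|\le N^{1/150}e^{|z|^2/8}$ for all complex $z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use the identity
\begin{equation}\label{eq:V}
V\Big(\frac{\lambda+\lambda^{-1}}2\Big)=\frac1m\sum_{j=0}^{m-1}\lambda^{m-1-2j}.
\end{equation}
It shows that $|V|\le1$ on $[-1,1]$ and $V(1)=1$. If $\cos t=1-y/S\ge0$, then $\sin^2t\ge y/S$, so $V(\cos t)^2\le\eta/y$. This proves 1).

By Markov's inequality, $V\ge1/2$ on $[1-1/(2m^2),1]$. By \eqref{eq:V}, $1\le V(\cosh t)\le\cosh(mt)$ for $t\ge0$, and $\cosh t\le1+1/m^2$ implies $mt\le\sqrt2$. This proves 2).

Finally, write $1+z/S=(\lambda+\lambda^{-1})/2$ with $1\le|\lambda|\le3+2|z|$. By \eqref{eq:V} and the inequality $u^k\le k^ke^u$ for $u\ge0$,
\[
|q(z)|\le(18+8|z|^2)^{5m}\le2(320m)^{5m}e^{|z|^2/8}.
\]
Since $(320m)^{5m}=N^{1/200+o(1)}$, this proves 3).
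\end{IEEEproof}

\subsection{The quantizer}
Let $d(x)$ be the distance from $x$ to the nearest multiple of $P$. Define
\[
h(x)=q(x)e^{-x^2/4},\qquad b(x)=\frac1{2P}\,E\Big[\operatorname{sign}\sin\frac{\pi(x+Z)}P\Big].
\]
As in \cite{VHCV}, we choose the response first and obtain the quantizer by deconvolution. The point to be checked is that the result takes values in $[0,1]$.

\begin{proposition}\label{prop:quant}
There is a binary quantizer whose response satisfies $g(x+P)=1-g(x)$ and
\begin{equation}\label{eq:gprime}
g'(x)=b(x)+\varepsilon\,\frac P\pi\sin\frac{\pi x}P\sum_{j\in\mathbb Z}h(x-jP).
\end{equation}
Moreover,
\begin{equation}\label{eq:slope}
g'(x)\ge b(x)\ge\frac{\min\{1,d(x)\}}{4P}\qquad\text{for }0\le x\le P.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $w(z)=\varepsilon(P/\pi)\sin(\pi z/P)\,h(z)$, an entire function. We apply the classical inversion of the Weierstrass transform \cite{HW} and set $\tilde w(x)=E[w(x+iZ)]$. This function is real by conjugate symmetry. For $z=x+iy$ we have $|(P/\pi)\sin(\pi z/P)|\le|z|e^{|y|}$, so Lemma~\ref{lem:q} gives
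\[
\|\tilde w\|_1\le\varepsilon N^{1/150}\iint|z|\,e^{|y|}e^{-|z|^2/8}\,dx\,dy\le\tfrac12 .
\]
By a shift of contour, the Fourier transform of $x\mapsto w(x+iy)$ is $e^{-\omega y}\hat w(\omega)$. Hence that of $\tilde w$ is $e^{\omega^2/2}\hat w(\omega)$, and $\tilde w*\phi=w$.

Put
\[
\nu(x)=\sum_j(-1)^j\tilde w(x-jP),\qquad \gamma_1(x)=\int_0^x\nu-\frac12\int_0^P\nu .
\]
Since $\nu(x+P)=-\nu(x)$, we have $\gamma_1(x+P)=-\gamma_1(x)$. On $[0,P]$ we have $\gamma_1(x)=\frac12(\int_0^x\nu-\int_x^P\nu)$, so $|\gamma_1|\le\|\tilde w\|_1/2\le1/4$ everywhere. Let $\gamma_0$ be the triangular wave of period $2P$ that equals $1/4+|x|/(2P)$ on $[-P,P]$. Then $\gamma=\gamma_0+\gamma_1$ takes values in $[0,1]$ and satisfies $\gamma(x+P)=1-\gamma(x)$. Its response has derivative $b(x)+\sum_j(-1)^jw(x-jP)$, which is \eqref{eq:gprime}.

The second term of \eqref{eq:gprime} is nonnegative on $[0,P]$, and $b$ is symmetric about $P/2$. For $0\le x\le P/2$,
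\begin{align*}
2Pb(x)&=\int_0^\infty\operatorname{sign}\Big(\sin\frac{\pi y}P\Big)\,[\phi(y-x)-\phi(y+x)]\,dy\\
&\ge\Pr(|Z|\le x)-2\Pr(|Z-P|\le x)\\
&\ge\tfrac23\min\{1,x\}-4x\phi(P/2)\ \ge\ \tfrac12\min\{1,x\}.
\end{align*}
This proves \eqref{eq:slope}.
\end{IEEEproof}

The response is strictly monotone between consecutive multiples of $P$, and each such piece has range $[g(0),g(P)]$. For $x\in[0,P]$, define $\mu(x)\in[0,P]$ by $g(-\mu(x))=g(x)$. The distance $x+\mu(x)$ between $x$ and its mirror point is continuous and strictly increasing. Let $z$ be the point at which it equals $S$.

\begin{lemma}\label{lem:fold}
We have $z\le C\eta$ and $\int_0^z(x+\mu(x))^2\,dx\le C\eta^3$.
\end{lemma}
\begin{IEEEproof}
For $|x|\le S$, all terms of \eqref{eq:gprime} have the sign of $x$. Also $|b|\le1/(2P)$, and $\varepsilon h(u)\le e^{-u^2/8}$ for real $u$, so the terms with $j\ne0$ contribute at most $1/(2P)$. Thus
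\[
\frac2\pi\,\varepsilon|x|h(x)\le|g'(x)|\le\varepsilon|x|q(x)+\frac1P\qquad(|x|\le S).
\]
Since $1/P\le\varepsilon\eta^5/S^4$, Lemma~\ref{lem:q} gives
\begin{align}
|g'(x)|&\ge c\varepsilon|x| &&(-\eta/2\le x\le1),\label{eq:a}\\
g'(x)&\le C\varepsilon\eta &&(0\le x\le\eta),\label{eq:b}\\
|g'(-y)|&\le2\varepsilon\eta\min\{1,(\eta/y)^4\} &&(0<y\le S).\label{eq:c}
\end{align}
By \eqref{eq:c}, $g(z)-g(0)=g(-\mu(z))-g(0)\le3\varepsilon\eta^2$. By \eqref{eq:a}, the same difference is at least $c\varepsilon\min\{z,1\}^2$. As $\eta\to0$, it follows that $z\le C\eta\le1$.

It remains to bound $\int_0^z\mu^2$. By \eqref{eq:a} and \eqref{eq:b}, there is an absolute constant $c_0\in(0,1)$ with $g(c_0\eta)\le g(-\eta/2)$. So $\mu\le\eta/2$ on $[0,c_0\eta]$. On $[c_0\eta,z]$ we have $g'\ge c\varepsilon\eta$, and the substitution $y=\mu(x)$ has $dx=|g'(-y)|\,dy/g'(x)$. By \eqref{eq:c},
\[
\int_0^z\mu(x)^2\,dx\le\eta^3+C\int_0^\infty y^2\min\{1,(\eta/y)^4\}\,dy\le C\eta^3 .
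\]
\end{IEEEproof}

\subsection{The estimator}
The FC proceeds in three steps.
\begin{enumerate}
\item It clips $\bar U$ to $[g(0),g(P)]$. For every integer $j$, it finds the candidate $x_j\in[jP,(j+1)P]$ at which $g$ equals the clipped value.
\item It discards every $x_j$ for which $x_j-x_{j-1}\le S$.
\item It outputs the remaining candidate that is nearest to $Y_0$.
\end{enumerate}
Because $x_{j+2}=x_j+2P$ and $P>S$, two consecutive candidates are never both discarded. The remaining candidates are more than $S$ apart.

\begin{theorem}\label{thm:upper}
For every prior $p$ on $\R$,
\[
J_N^*(p)\le\frac{C\sigma^2P^2}{N}=\frac{C\sigma^2(\ln\ln N)^5}{N^{1/3}(\ln N)^4}.
\]
\end{theorem}
\begin{IEEEproof}
Use the quantizer of Proposition~\ref{prop:quant} and the estimator above. The relation $g(x+P)=1-g(x)$ makes $r$ periodic with period $P$. We will show that
\begin{equation}\label{eq:goal}
\rho([0,P])\le C\delta^3 .
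\end{equation}
Shifting the whole design by $s$ changes the conditional MSE to $r(\theta-s)$. The MSE under $p$, averaged over $s\in[0,P]$, is then $\rho([0,P])/P\le CP^2/N$, so some shift attains the stated bound.

Fix $\theta\in[0,P]$. Let $x^\circ=x_0$ if $x_0$ is kept, and $x^\circ=x_{-1}$ otherwise. Put $\Delta=|x^\circ-\theta|$ and $D=\max\{S,d(\theta)\}$.

\emph{Choosing the wrong candidate.} If $\hat\theta\ne x^\circ$, these two points are more than $S$ apart and a multiple of $P$ lies between them. Hence
\[
D-\Delta\le|\hat\theta-x^\circ|\le2|Y_0-x^\circ|\le2\Delta+2|W_0|.
\]
Treating the cases $|W_0|\le\Delta$ and $|W_0|>\Delta$ separately, we find that always
\begin{equation}\label{eq:split}
|\hat\theta-\theta|\le5\Delta+2|W_0|\,\ind\{|W_0|\ge D/5\}.
\end{equation}
The last term has second moment at most $Ce^{-D^2/100}$. The integral of this bound over $\theta\in[0,P]$ is at most $CSe^{-S^2/100}=CSL^{-9}\le\delta^3$. For the first term we use
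\[
\Delta^2\le2(x_0-\theta)^2+2H(x_0),\qquad H(x)=(x+\mu(x))^2\,\ind\{x\le z\}.
\]
Let $G$ be the event $|\bar U-g(\theta)|\le L/\sqrt N$. By Hoeffding's inequality, $\Pr(G^c)\le2e^{-2L^2}$. As $\Delta\le2P$, the event $G^c$ contributes at most $8P^3e^{-2L^2}\le\delta^3$ to $\int_0^PE[\Delta^2]\,d\theta$.

\emph{Inverting the response.} By \eqref{eq:slope}, the values of $g$ at two points of $[0,P]$ at distance $s$ differ by at least $\min\{s,s^2\}/(32P)$. Since $32PL/\sqrt N\le N^{-1/6}$, on $G$ we have
\[
|x_0-\theta|\le\xi:=N^{-1/12}.
\]
If also $d(\theta)\ge2$, then \eqref{eq:slope} gives $|x_0-\theta|\le4P|\bar U-g(\theta)|$ on $G$. The variance of $\bar U$ is at most $1/(4N)$, so
\[
\int_0^PE[(x_0-\theta)^2\ind_G]\,d\theta\le\frac{4P^3}N+4\xi^2\le5\delta^3 .
\]

\emph{Discarding the true candidate.} The function $H$ increases on $[0,z]$, is at most $S^2$, and vanishes beyond $z$. On $G$, therefore, $H(x_0)\le H(\theta+\xi)$ if $\theta\le z-\xi$, and $H(x_0)=0$ if $\theta>z+\xi$. By Lemma~\ref{lem:fold},
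\[
\int_0^PE[H(x_0)\ind_G]\,d\theta\le\int_0^zH(x)\,dx+2\xi S^2\le C\delta^3 .
\]
Together with \eqref{eq:split}, these estimates prove \eqref{eq:goal}.
\end{IEEEproof}

\section{The performance limit for location parameter estimation}\label{sec:limit}
We now combine the two bounds and compare the result with the limit of \cite{CV,VHCV}.

\subsection{Uniform and Gaussian priors}
\begin{theorem}\label{thm:main}
If $p$ is uniform on an interval or Gaussian, with variance $\sigma_\theta^2\ge\sigma^2$, then
\[
J_N^*(p)\asymp\min\left\{\frac{\sigma_\theta^2}{N},\ \frac{\sigma^2(\ln\ln N)^5}{N^{1/3}(\ln N)^4}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
Both priors have density at least $1/(4\sigma_\theta)$ on an interval of length $\sigma_\theta$, so Theorem~\ref{thm:lower} gives the lower bound. In view of Theorem~\ref{thm:upper}, it remains to attain $C\sigma_\theta^2/N$. Ordinary dithered thresholds do this.

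For the uniform prior on $[0,A]$, let $\gamma(y)$ be $y/A$ clipped to $[0,1]$. Since $A\ge1$, we have $g'(x)=\Pr(0\le x+Z\le A)/A\ge1/(3A)$ on $[0,A]$. Clipping $\bar U$ to $g([0,A])$ and inverting $g$ gives
\begin{equation}\label{eq:ramp}
r(x)\le9A^2/(4N)\qquad(0\le x\le A).
\end{equation}

For the centered Gaussian prior, take $\gamma(y)=\Phi\big(y/\sqrt{16\sigma_\theta^2-1}\big)$. Then $g(\theta)=\Phi(u)$, where $u=\theta/(4\sigma_\theta)\sim\mathcal N(0,1/16)$. Let $\hat u$ be $\Phi^{-1}(\bar U)$ clipped to $[-\sqrt L,\sqrt L]$, and let $X=|\bar U-g(\theta)|/\phi(|u|+1)$. If $|u|\le\sqrt L$, then $\min\{1,|\hat u-u|\}\le X$, and so $(\hat u-u)^2\le X^2+4LX^4$. Because $E[\phi(|u|+1)^{-4}]$ is finite, $E[X^2]\le C/N$ and $E[X^4]\le C/N^2$. If $|u|>\sqrt L$, then $|\hat u-u|\le2|u|$, and this event contributes $O(1/N)$. Hence $\hat\theta=4\sigma_\theta\hat u$ has MSE at most $C\sigma_\theta^2/N$.
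\end{IEEEproof}

\subsection{The range of validity of the sine-quantizer limit}
Below the critical width we can also identify the constant. We use the result of Xie and Barron \cite{XB} that the minimax expected redundancy of $N$ independent Bernoulli variables with an unknown common mean in $[0,1]$ is $\frac12\ln\frac N{2\pi e}+\ln\pi+o(1)$ nats. This redundancy bounds the mutual information under every prior. Uniformly in $p$ and $\gamma$, therefore,
\begin{equation}\label{eq:XB}
I(\theta;\bU)\le\frac12\ln\frac{\pi^2N}{2\pi e}+o(1).
\end{equation}

\begin{theorem}\label{thm:const}
There is an absolute constant $c_1>0$ with the following property. If $p$ is uniform on an interval of length $A$ and $\sigma\le A\le c_1\sigma P$, then, as $N\to\infty$ and uniformly in $A$,
\[
J_N^*(p)\ge(1-o(1))\,\frac{A^2}{\pi^2N}.
\]
If in addition $A/\sigma\to\infty$, then $J_N^*(p)=(1+o(1))A^2/(\pi^2N)$.
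\end{theorem}
\begin{IEEEproof}
Consider a design with MSE $J\le A^2/N$, since there is nothing to prove for the others. Then $\rho([0,A])\le c_1^3\delta^3$. For small enough $c_1\le1$, Proposition~\ref{prop:return} excludes returns in $[0,A]$ with length in $[T,2T]$. We show that $Y_0$ then adds almost no information to $\bU$.

First, any $x,x'\in[0,A]$ with $x'-x>3T$ satisfy
\begin{equation}\label{eq:sep}
|\psi(x)-\psi(x')|>2L/\sqrt N .
\end{equation}
Indeed, by Lemma~\ref{lem:mono} the values of $\psi$ on $[x+T,x+T+1]$ lie between $\psi(x)$ and $\psi(x')$. If \eqref{eq:sep} failed, Lemma~\ref{lem:crowd} would give $\rho([0,A])\ge c/L^2>\delta^3$.

Let $\theta'$ be drawn from the posterior law given $\bU$, conditionally independently of $\theta$. Let $\hat\psi=\arcsin\sqrt{\bar U}$. The divergence between Bernoulli laws with means $\sin^2\alpha$ and $\sin^2\beta$ is at least $-2\ln\cos(\alpha-\beta)\ge(\alpha-\beta)^2$. Chernoff's bound therefore gives $\Pr(|\hat\psi-\psi(\theta)|>L/\sqrt N)\le2e^{-L^2}$, and the same holds for $\theta'$. By \eqref{eq:sep},
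\[
\Pr(|\theta-\theta'|>3T)\le4e^{-L^2}.
\]
Next, fix $\bU$ and apply the argument of Lemma~\ref{lem:two} to $Y_0$ alone. After averaging, this gives
\[
2J\ge E[(\theta-\theta')^2Q(|\theta-\theta'|/2)].
\]
Since $Q(3T/2)\ge L^{-2}$ and $A\le P$,
\[
E[\Var(\theta\mid\bU)]=\tfrac12E[(\theta-\theta')^2]\le L^2J+2A^2e^{-L^2}=o(1).
\]
It follows that $I(\theta;Y_0\mid\bU)\le\frac12\ln(1+E[\Var(\theta\mid\bU)])=o(1)$. The entropy bound on the MSE \cite{CT} and \eqref{eq:XB} now give
\[
J\ge\frac{A^2}{2\pi e}\,e^{-2I(\theta;\bU,Y_0)}\ge(1-o(1))\,\frac{A^2}{\pi^2N}.
\]

For the reverse inequality we use the sine quantizer of \cite{CV} with a margin $a\in(0,\pi/2)$. Let $\omega=(\pi-2a)/A$ and $\gamma(y)=\frac12[1-\cos(a+\omega y)]$. Then $g(x)=\frac12[1-e^{-\omega^2/2}\cos\alpha]$, where $\alpha=a+\omega x\in[a,\pi-a]$. Clip $\bar U$ to $g([0,A])$ and invert $g$. As $\omega\to0$, the map from $g$ to $\alpha$ has uniformly bounded first and second derivatives. Taylor's formula gives, uniformly on $[0,A]$,
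\[
N\omega^2r(x)\le\frac{1-e^{-\omega^2}\cos^2\alpha}{e^{-\omega^2}\sin^2\alpha}+o(1)=1+o(1).
\]
Since $a$ can be arbitrarily small, the proof is complete.
\end{IEEEproof}

When $A/(\sigma P)\to\infty$, Theorem~\ref{thm:main} shows that the optimal MSE is smaller than $A^2/(\pi^2N)$ by a factor of order $A^2/(\sigma P)^2$. At $A=\sigma\sqrt N$, for example, the sine quantizer and the estimate $\hat\theta=Y_0$ each give an MSE of order $\sigma^2$. The design of Sec.~\ref{sec:design} gives $\sigma^2N^{-1/3+o(1)}$.

\subsection{Comparison with the minimax criterion}
The gain is specific to the Bayesian criterion.

\begin{proposition}\label{prop:minimax}
For $A\ge\sigma$, $\ \inf_{\gamma,\hat\theta}\sup_{x\in[0,A]}r(x)\asymp\min\{A^2/N,\sigma^2\}$.
\end{proposition}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:ramp} and from the estimate $\hat\theta=Y_0$. For the lower bound, let $s=\min\{1,A/(4\sqrt N)\}$. On $[0,A-s]$, the function $\psi(x+s)-\psi(x)$ either vanishes somewhere or has constant sign. In the second case, telescoping shows that its absolute value is somewhere at most $(\pi/2)/\lfloor A/s\rfloor\le N^{-1/2}$. In both cases Lemma~\ref{lem:two} gives $\sup r\ge cs^2$.
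\end{IEEEproof}

Thus, when $A/(\sigma P)\to\infty$, the optimal MSE under every prior on $[0,A]$ is of smaller order than the minimax MSE. No least favorable prior makes the two criteria agree, because the designer can place the turning points after seeing the prior.

\section{Multi-level and non-identical quantizers}\label{sec:multi}
The lower bound arises because a scalar response cannot turn around without repeating its values. A response with two or more components can move along a closed curve instead. The following construction combines two known ideas: periodic rules in quadrature together with a coarse location estimate \cite{CW}, and curves wound on a torus \cite{VC}.

\begin{proposition}\label{prop:multi}
Identical four-level quantizers, or three groups of sensors with one binary quantizer per group, can achieve $\sup_{x\in\R}r(x)\le C\sigma^2/N$. Identical three-level quantizers, or two such groups, can achieve $\sup_{x\in\R}r(x)\le C\sigma^2(\ln N)/N$.
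\end{proposition}
\begin{IEEEproof}
Let $k=\lceil2\sqrt L\rceil$ and
\[
f(x)=\big((2+\cos x)\cos(x/k),\ (2+\cos x)\sin(x/k),\ \sin x\big).
\]
Each coordinate is a sum of sinusoids with frequencies at most $2$ and total amplitude at most $3$. Hence $f_j=\tilde f_j*\phi$ with $|\tilde f_j|\le3e^2<23$. A four-level sensor that observes $y$ sends $j\in\{1,2,3\}$ with probability $1/4+\tilde f_j(y)/300$, and sends $4$ otherwise. Alternatively, the $j$th of three nearly equal groups uses this probability as its binary quantizer. In either case the empirical frequencies give an estimate $\hat f$ of $f(\theta)$ with
\[
\Pr(\|\hat f-f(\theta)\|\ge t)\le6e^{-cNt^2}\qquad(t>0).
\]

The standard parametrization of a torus by its two angles is bi-Lipschitz. So for $|x-x'|\le2k$,
\[
\|f(x)-f(x')\|\ge c\max\{\operatorname{dist}(x-x',2\pi\mathbb Z),\ |x-x'|/k\}.
\]
Let $\hat\theta$ minimize $\|f(x)-\hat f\|$ over $|x-Y_0|\le k$. If $|W_0|\le k$, then $|\hat\theta-\theta|\le2k$ and $\|f(\hat\theta)-f(\theta)\|\le2\|\hat f-f(\theta)\|$. According as $|\hat\theta-\theta|\le\pi$ or not, we get $|\hat\theta-\theta|\le C\|\hat f-f(\theta)\|$ or $\|\hat f-f(\theta)\|\ge c/k$. If $|W_0|>k$, then $|\hat\theta-\theta|\le2|W_0|$. Consequently
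\[
r(\theta)\le C/N+Ck^2e^{-cN/k^2}+Ce^{-k^2/4}\le C/N .
\]
For three levels or two groups, use $f(x)=(\cos(x/k),\sin(x/k))$. Now $\|f(x)-f(x')\|\ge c|x-x'|/k$ for $|x-x'|\le2k$, and the same estimator has $r(\theta)\le Ck^2/N$.
\end{IEEEproof}

For the priors of Theorem~\ref{thm:main}, even unquantized observations give an MSE of order $\sigma^2/N$. The ratio between the MSE of the best identical binary quantizers and that of the best non-identical binary quantizers is therefore of order
\begin{equation}\label{eq:ratio}
\min\left\{\frac{\sigma_\theta^2}{\sigma^2},\ \frac{N^{2/3}(\ln\ln N)^5}{(\ln N)^4}\right\}.
\end{equation}
Under a total rate of $N$ bits, the same ratio separates $N$ identical one-bit sensors from $\lfloor N/2\rfloor$ identical two-bit sensors.

This does not contradict the optimality of identical quantizers in \cite{VHCV}, which assumes an estimator that attains the PCRLB. It measures how far that assumption is from holding at high SNR. The quantizer $\frac12[1+\cos(y-s)]$ has Fisher information $g'^2/[g(1-g)]\ge e^{-1}\sin^2(\theta-s)$. Averaging over $s$ shows that, for every Gaussian prior, the optimized PCRLB of identical binary quantizers is at most $2e\sigma^2/N$. When $\sigma_\theta\ge\sigma$, their actual MSE exceeds this value by a factor of the order \eqref{eq:ratio}.

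\section{Conclusion}\label{sec:conc}
We have determined, up to absolute constants and for large $N$, the Bayesian performance limit of identical binary quantizers in Gaussian noise when the FC has its own observation. For uniform and Gaussian priors with $\sigma_\theta\ge\sigma$, the limit grows as $\sigma_\theta^2/N$ and then saturates at $\sigma^2(\ln\ln N)^5/(N^{1/3}(\ln N)^4)$. The saturation level is set by how sharply a Gaussian-smoothed response can turn around. The leading constant in the saturated regime remains open. So do the corresponding rates for noise densities of finite smoothness, to which Lemma~\ref{lem:markov} does not apply.

\end{document}
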